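# EFFICIENT ESTIMATION OF POPULATION DENSITIES WITHOUT UPWARD BIAS IN LINE TRANSECT SAMPLING

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Gerard and Schucany (1999) proposed estimating the bandwidth that minimizes the mean squared error of a kernel estimator on the transect line. At any fixed bandwidth that estimator is never biased upward, whatever the detection function. We ask how small the mean squared error of any estimator with this property can be. For Poisson sightings we find the minimum exactly, for each population density, detection function and line length. When detection is nonincreasing and falls off quadratically near the line, the optimal local bandwidth is asymptotically best among those estimators that are asymptotically normal. Its limiting efficiency among all of them is only $5^{1/5}e^{-4/5}\approx .62$. We construct a single consistent estimator that is never biased upward and attains the minimum asymptotically at every nonincreasing detection function of the form $1-\theta x^a+O(x^{a+\gamma})$, where $\theta$, $a$ and $\gamma$ are positive and unknown.

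*key words*: detection function, information bound, local bandwidth, nonparametric, one-sided bias

## 1. Introduction

When a declining species is surveyed, overstating its density is usually the more costly error, and management rules are often based on deliberately low estimates (Wade 1998). In line transect sampling (Buckland et al. 1993), $n$ objects are seen from a line of length $L$. Their density $D$ is estimated by $n\hat f(0)/(2L)$, where $f$ is the probability density of the perpendicular distances. Objects on the line are assumed to be seen with certainty, so $f$ is largest at zero. A nonnegative kernel with a fixed bandwidth averages values of $f$, and hence the expected value of the resulting estimate cannot exceed $D$. We call an estimator with this guarantee *conservative*.

Gerard and Schucany (1999) used the quadratic kernel of Epanechnikov (1969) and estimated the bandwidth $h_{opt}$ that minimizes its asymptotic mean squared error (MSE) at zero. Related local rules were studied by Woodroofe (1970) and Hall (1993). The guarantee need not survive when the smoothing depends on the data. In the simulations of Gerard and Schucany, the local estimators had negative bias in all nine settings, while an adaptive kernel estimator had positive bias in six. This raises the question of whether the kernel estimator at $h_{opt}$ is the best conservative estimator and, if it is not, what is.

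The classical theory of efficiency gives no answer, since unbiased density estimators do not exist (Rosenblatt 1956). Nonparametric lower bounds usually concern the worst member of a smoothness class (Farrell 1972), as do the bounds on the trade-off between bias and variance of Low (1995) and Derumigny and Schmidt-Hieber (2023). Minimax risks can be beaten at individual functions (Brown, Low, and Zhao 1997). Benchmarks for individual functions are available under shape constraints (Cai, Low, and Xia 2013, Cai and Low 2015), and they are attained up to constant factors.

One-sided guarantees have been studied mainly in terms of coverage. Donoho (1988) obtained one-sided confidence bounds for functionals of a density, and Chernozhukov, Lee, and Rosen (2013) controlled the direction of the median bias in estimating a supremum. Van Hasselt (2010) used sample splitting to estimate a maximum without upward bias. We know of no earlier determination of the smallest MSE that is compatible with such a guarantee.

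In Section 3 we give this MSE exactly for the Poisson model described in Section 2. We also find the efficiency of $h_{opt}$ and the sense in which it is optimal. In Section 4 we construct one estimator that attains the bound asymptotically for nonincreasing detection functions with a power-law expansion at zero of unknown exponent. Section 5 evaluates the bound at realistic sample sizes. The theorems and their proofs are in the Appendix.

## 2. Conservative Estimation of Population Density

A *detection function* is an integrable function $g:[0,\infty)\to[0,1]$ with $g(x)\to1$ as $x\to0$. We assume throughout that objects are located completely at random and are detected independently. The distances $x_1,\ldots,x_n$ then form a Poisson process with intensity $\lambda g(x)$, where $\lambda=2LD$. An estimator $T$, possibly randomized, is conservative if

$$E_{D,g}(T)\le D\quad\text{for every }D\ge0\text{ and every detection function }g. \tag{2.1}$$

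The simplest examples are the linear estimators

$$\hat D_w=\frac1{2L}\sum_{i=1}^n w(x_i),\qquad w\ge0,\quad \int w\le1 .$$

They have mean $D\int wg$ and

$$MSE(\hat D_w)=D^2\left\{\left(1-\int wg\right)^2+\frac1\lambda\int w^2g\right\}. \tag{2.2}$$

The reflected quadratic kernel corresponds to $w(x)=3(1-x^2/h^2)_+/(2h)$, where $u_+=\max(u,0)$. If $1-g(x)\sim\theta x^2$ with $\theta>0$, the leading terms of (2.2) are $D^2\{\theta^2h^4/25+6/(5\lambda h)\}$. They are minimized at

$$h_{opt}=\left(\frac{15}{2\lambda\theta^2}\right)^{1/5},\qquad\text{with minimum}\qquad AMSE_{opt}=\frac{3D^2}{2\lambda h_{opt}} . \tag{2.3}$$

This is the target bandwidth of Gerard and Schucany, with $n$ replaced by its expected value.

## 3. The Smallest Mean Squared Error

Fix $D$ and $g$, and cut off the top of the intensity to obtain $\lambda\min(g,1-\delta)$. This is the intensity for a sparser population, of density $(1-\delta)D$, that is detected perfectly near the line. A conservative estimator must allow for that possibility. The difficulty of distinguishing the two surveys is measured by

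$$J(\delta)=\lambda\int p_\delta^2\,g,\qquad p_\delta(x)=\left(1-\frac{1-\delta}{g(x)}\right)_+,$$

with $p_\delta=0$ where $g=0$. The smallest MSE of a conservative estimator at $(D,g)$ is exactly

$$M(D,g)=D^2\max_{0<\delta\le1}\ \delta^2e^{-J(\delta)} . \tag{3.1}$$

No smoothness of $g$ is needed, and $L$ is arbitrary. With $\delta$ equal to the maximizer in (3.1), the minimum is attained by

$$T^*=D\left\{1-\delta e^{-J(\delta)}R_\delta\right\},\qquad R_\delta=\exp\left(\lambda\int p_\delta g\right)\prod_{i=1}^n\{1-p_\delta(x_i)\}. \tag{3.2}$$

Like the locally best unbiased estimators of Barankin (1949), $T^*$ is tailored to one pair $(D,g)$ but satisfies its constraint at all of them.

The lower bound is a two-point argument of the kind introduced by Hammersley (1950) and Chapman and Robbins (1951). Such bounds are seldom sharp. This one is, because an optimal defense against a single alternative turns out to protect against all the others.

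The same calculation limits the possible gain over linear estimators. For every $D$, $g$ and $L$, some $\hat D_w$ has MSE at most $e\,M(D,g)$, and the constant $e$ cannot be reduced. These facts are proved in Theorem 1 in the Appendix.

Now let $L\to\infty$, and suppose that $g$ is nonincreasing with $1-g(x)\sim\theta x^a$ for some $\theta,a>0$. Put

$$r=\frac{2a}{2a+1},\qquad h_a=\left(\frac{a+1}{a\lambda\theta^2}\right)^{1/(2a+1)},\qquad \epsilon=\theta h_a^a . \tag{3.3}$$

Theorem 2 shows that $M(D,g)\sim e^{-r}D^2\epsilon^2$. It also shows that, among asymptotically normal conservative estimators, the best constant is $(2a+1)^{r-1}$ in place of $e^{-r}$.

For $a=2$ we have $h_a=5^{-1/5}h_{opt}$ and $AMSE_{opt}=5^{-1/5}D^2\epsilon^2$. Hence no asymptotically normal conservative estimator, linear or not, improves asymptotically on the quadratic kernel at $h_{opt}$ at even one such detection function. On the other hand,

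$$\frac{M(D,g)}{AMSE_{opt}}\to5^{1/5}e^{-4/5}\approx .620 . \tag{3.4}$$

An estimator that closes this gap has no freedom in its limiting distribution. Its scaled shortfall $(D-T)/(D\epsilon)$ must be asymptotically lognormal, so it exceeds $D$ with probability tending to zero. The kernel estimator at $h_{opt}$, whose bias is half its standard deviation in size, exceeds $D$ with limiting probability .31.

## 4. An Efficient Estimator

The estimator (3.2) involves unknown quantities and can be negative. We remove the second defect first. Choose a guess $d>0$ for $D$, a number $k>1$, and a function $p$ with $0\le p\le1/k$ and $2Ld\int p=k$. Then

$$T(d,k,p)=d\left[1-\frac{e^{k-1}}{k-1}\prod_{i=1}^n\{1-p(x_i)\}\right]_+ \tag{4.1}$$

is conservative, however poor the guesses may be (Theorem 3). They can therefore be obtained from independent data by any method, including a parametric fit.

We use a nonparametric fit to a vanishing fraction of the sightings. Fix a unit of length and set

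$$t=2L,\quad \ell=\log(t+20),\quad t_0=t/\ell,\quad t_1=t-2t_0,\quad \tau=e^{\sqrt\ell},\quad \kappa=\ell^{2/3}.$$

Assign each sighting independently to a pilot, a check or a main sample, with probabilities $t_0/t$, $t_0/t$ and $t_1/t$. The three samples are independent Poisson processes with intensities $t_0Dg$, $t_0Dg$ and $t_1Dg$.

*Step 1.* Let $Y(s)$ be the number of pilot distances in $[0,s]$ divided by $t_0s$, and let $\Delta(s)=Y(s)-Y(2s)$. In the manner of Lepski (1990), let $\hat s$ be the smallest integer power of two in $[1/t_0,1]$ for which $(t_0s)^{1/2}\Delta(s)\ge\tau$.

*Step 2.* Extrapolate to the line by Aitken's method, putting

$$2^{\hat a}=\frac{\Delta(2\hat s)}{\Delta(\hat s)},\qquad U=\frac{\Delta(\hat s)}{2^{\hat a}-1},\qquad d=Y(\hat s)+U,\qquad \hat\theta=\frac{(\hat a+1)U}{d\,\hat s^{\hat a}} .$$

Following (3.3), put

$$\hat h=\left(\frac{\hat a+1}{\hat a\,t_1d\,\hat\theta^2}\right)^{1/(2\hat a+1)},\qquad k=\frac1{\hat\theta\hat h^{\hat a}},\qquad p(x)=\frac1k\left\{1-(x/\hat h)^{\hat a}\right\}_+ .$$

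These definitions give

$$k^2=\frac{\hat a}{\hat a+1}\,t_1d\,\hat h,\qquad t_1d\int p=k. \tag{4.2}$$

Call the pilot fit *usable* if $\hat s$ exists, $\Delta(2\hat s)>\Delta(\hat s)$, $d\le\ell$, $\hat h\le1/\ell$ and $k\ge e^{3\kappa}$.

*Step 3.* For a usable fit, let $S=(t_1/t_0)\sum p(x_i)$, with the sum taken over the check sample. Compute $\tilde D$ from the main sample, with $t_1$ in place of $2L$, as follows.

- (a) If the fit is not usable, take the quadratic kernel estimate with bandwidth $t^{-1/5}$.
- (b) If it is usable and $|S-k|>\kappa$, take the linear estimate with $w=p/\int p$.
- (c) Otherwise, take $T(d,k,p)$.

Finally, let $\hat D$ be the average of $\tilde D$ over the random assignment, so that $\hat D$ is not randomized.

By Theorem 4, $\hat D$ is nonnegative and conservative for every $L$, and it is consistent for every detection function. Moreover, $MSE(\hat D)/M(D,g)\to1$ whenever $g$ is nonincreasing and

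$$g(x)=1-\theta x^a+O(x^{a+\gamma})\quad\text{as }x\to0,\qquad\text{for some }\theta,a,\gamma>0. \tag{4.3}$$

Condition (4.3) holds for every exponential power detection function. It also holds, with $a=2$, under the smoothness conditions of Gerard and Schucany's theorems when $f''(0)<0$. In that case the asymptotic MSE of $\hat D$ is 38% below that of the optimal local bandwidth.

## 5. A Numerical Comparison

Gerard and Schucany simulated $N$ objects on $[0,10]$ with $D=.15$ and $g(x)=\exp\{-(x/2)^a\}$. The matching Poisson model has $\lambda=N/10$. Table 1 compares (3.1) with the minimum over $h$ of the exact MSE (2.2) of the quadratic kernel. Each entry requires only a one-dimensional numerical optimization.

The last column repeats the published simulation results for the better of their two local selectors. It is given for orientation only, because those simulations hold $N$ fixed and the selector is not known to be conservative.

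**Table 1.** Mean Squared Errors ($\times10^4$)

| $a$ | $N$ | Bound $M$ | Best fixed $h$ | Ratio | Published local |
|---|---|---|---|---|---|
| 1.5 | 200 | 9.04 | 12.81 | .71 | 13.5 |
| | 300 | 6.75 | 9.64 | .70 | 10.8 |
| | 400 | 5.48 | 7.87 | .70 | 8.6 |
| 2 | 200 | 6.90 | 10.57 | .65 | 12.9 |
| | 300 | 5.04 | 7.78 | .65 | 9.1 |
| | 400 | 4.02 | 6.24 | .64 | 6.8 |
| 2.5 | 200 | 5.73 | 9.32 | .61 | 14.2 |
| | 300 | 4.11 | 6.75 | .61 | 9.6 |
| | 400 | 3.25 | 5.36 | .61 | 7.3 |

For $a=2$ the ratio is already close to the limit (3.4) with about 35 expected sightings.

The bound can also be used in planning. The mussel survey analyzed by Gerard and Schucany recorded 53 sightings on 42 meters of line. Suppose that detection there is half-normal and that 53 is the expected count. Then every conservative estimator has a relative root MSE of at least about 15%, while the best quadratic kernel achieves about 19%. Reaching 10% would require roughly 150 expected sightings, or 120 meters of line, at a minimum.

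## 6. Summary and Discussion

Requiring that the bias never be positive leads to a theory of efficiency much like the one that unbiasedness gives in parametric models. There is an exact bound at each detection function, no estimator in the class beats it anywhere, and one estimator attains it asymptotically over a large nonparametric family. For quadratic shoulders, the optimal local bandwidth gives the best asymptotically normal member of the class.

The results have three limitations. First, the Poisson assumption excludes clustered populations.

Second, the efficiency of $\hat D$ is an asymptotic statement for each fixed $D$ and $g$. The constants in Section 4 were chosen for the proof, and at the sample sizes of Table 1 they would always lead to branch (a). Theorem 3 preserves the guarantee under any other tuning, but we have not determined how much of the gain can be realized in small surveys.

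Third, some condition such as (4.3) is needed. For a strip transect, in which $g$ is an indicator function, the bound in large samples is $1/e$ times the Cramér–Rao bound of a regular one-parameter model. It can then be attained asymptotically only for a null set of values of $D$ (van der Vaart 1998, Chapter 8).

## Appendix

Consider a Poisson process with integrable intensity $\Lambda$ and a function $0\le p\le1$, and write $\Pi=\prod\{1-p(x_i)\}$. The exponential formula (Kingman 1993, Chapter 3) is the first identity in

$$E\,\Pi=e^{-\int p\Lambda},\qquad E\,\Pi^2=(E\,\Pi)^2e^{\int p^2\Lambda},\qquad E\,\Pi^4\le(E\,\Pi)^4e^{6\int p^2\Lambda}. \tag{A.1}$$

The other two relations follow by applying it to $1-(1-p)^2$ and $1-(1-p)^4$. The variable $\Pi/E\,\Pi$ is the likelihood ratio of intensity $(1-p)\Lambda$ to intensity $\Lambda$.

We also use the inequality $u\le e^{u-1}$ to bound a mean from one side, as is done in the variational estimators of Nguyen, Wainwright, and Jordan (2010).

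### Theorem 1

Let $L>0$, $D>0$, and let $g$ be a detection function. The maximizer $\delta$ in (3.1) is unique, and the following statements hold, with all MSEs evaluated at $(D,g)$.

(i) The estimator $T^*$ is conservative, and $MSE(T^*)=M(D,g)$.

(ii) Every conservative $T$ satisfies $MSE(T)\ge M(D,g)+E(T-T^*)^2$.

(iii) Some $w\ge0$ with $\int w\le1$ gives $MSE(\hat D_w)\le e\,M(D,g)$. No smaller constant serves for all $L$, $D$ and $g$.

**Proof:**

By Tonelli's theorem, $J(\delta)=2\lambda\int_0^\delta(\int p_u)\,du$, and $J(1)=\lambda\int g<\infty$. The function $u\mapsto\int p_u$ is finite, continuous and nondecreasing on $[0,1)$, and it tends to $\int p_1$ as $u\to1$. Hence $2\log\delta-J(\delta)$ is strictly concave and has a unique maximizer $\delta\in(0,1]$. At this maximizer $\lambda\delta\int p_\delta\le1$, with equality if $\delta<1$.

Write $J=J(\delta)$ and $w=\lambda\delta p_\delta$. Then $\int w\le1$ and $(1-\delta)\int w=1-\delta$. Since $p_\delta\,(g-1+\delta)=p_\delta^2g$,

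$$\int wg=\delta J+1-\delta . \tag{A.2}$$

The left side is at most one, so $J\le1$.

(i) By (A.1), $ER_\delta=1$ and $ER_\delta^2=e^J$. Thus $MSE(T^*)=D^2\delta^2e^{-J}=M(D,g)$. Under any other pair $(D',g')$, (A.1), (A.2) and $\int wg'\le1$ give

$$E_{D',g'}R_\delta=\exp\left\{\frac1\delta\int wg-\frac{D'}{\delta D}\int wg'\right\}\ge\exp\left\{J-1+\frac{D-D'}{\delta D}\right\}.$$

Therefore

$$E_{D',g'}T^*\le D-\delta D\exp\left\{\frac{D-D'}{\delta D}-1\right\}\le D'.$$

(ii) We may assume that $MSE(T)$ is finite. For $0<u\le1$, $R_u$ is the likelihood ratio of the intensity $\lambda\min(g,1-u)$ to $\lambda g$. For $u<1$ that intensity arises from density $(1-u)D$ and detection function $\min\{g/(1-u),1\}$. For $u=1$ it arises from density zero. In either case (2.1) gives

$$E\{(D-T)R_u\}\ge uD. \tag{A.3}$$

Equality holds for $T=T^*$ and $u=\delta$. It follows that

$$E\{(T-T^*)(T^*-D)\}=\delta De^{-J}E\{(T^*-T)R_\delta\}\ge0,$$

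and expanding $E\{(T-T^*)+(T^*-D)\}^2$ proves (ii).

(iii) For the function $w$ above, (2.2) and (A.2) give

$$MSE(\hat D_w)=D^2\delta^2\{(1-J)^2+J\}\le D^2\delta^2=e^JM(D,g)\le e\,M(D,g).$$

If $g$ is the indicator of $[0,1]$ and $\lambda\ge1$, then $J(u)=\lambda u^2$ and $M=D^2/(e\lambda)$. For any $w$, put $m=\int_0^1w$. By (2.2) and the Cauchy–Schwarz inequality,

$$MSE(\hat D_w)\ge D^2\{(1-m)^2+m^2/\lambda\}\ge D^2/(1+\lambda).$$

The ratio to $M$ is therefore at least $e\lambda/(1+\lambda)$, which tends to $e$. ‖

If $g$ is nonincreasing, so are the alternatives used in (A.3). The minimum is then unchanged if (2.1) is imposed only for nonincreasing detection functions.

### Theorem 2

Fix $D>0$ and a nonincreasing detection function with $1-g(x)\sim\theta x^a$ as $x\to0$, where $\theta,a>0$. Let $L\to\infty$, use the notation (3.3), and let $T_L$ be conservative for each $L$.

(i) $M(D,g)\sim e^{-r}D^2\epsilon^2$.

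(ii) If $MSE(T_L)/M(D,g)\to1$, then $(D-T_L)/(D\epsilon)$ converges in distribution to $\exp(r^{1/2}Z-3r/2)$, where $Z$ is standard normal.

(iii) If $T_L$ is asymptotically normal after some nonrandom centering and scaling, then

$$\liminf\frac{MSE(T_L)}{D^2\epsilon^2}\ge(2a+1)^{r-1}.$$

This limit is attained by the asymptotically normal estimator $\hat D_w$ with $w\propto\{1-(x/h)^a\}_+$, $\int w=1$ and $h=(2a+1)^{1/(2a+1)}h_a$.

**Proof:**

(i) Let $q=\int_0^1(1-u^a)^2du=ra/(a+1)$, and note that $2/r=2+1/a$. The set on which $g>1-\delta$ is an interval of length asymptotic to $(\delta/\theta)^{1/a}$. Rescaling that interval gives

$$J(\delta)/\lambda\sim q\,\theta^{-1/a}\delta^{2/r}\qquad(\delta\to0).$$

The left side does not depend on $L$, and it is positive and continuous on $(0,1]$. By (3.3), $\lambda q\theta^{-1/a}\epsilon^{2/r}=r$. Hence $J(v\epsilon)\to rv^{2/r}$ uniformly for bounded $v$, and $J(v\epsilon)\ge cv^{2/r}$ for all $v\le1/\epsilon$ and some $c>0$.

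The function $v^2\exp(-rv^{2/r})$ has its unique maximum $e^{-r}$ at $v=1$. This proves (i), and it shows that the maximizer in (3.1) satisfies $\delta/\epsilon\to1$.

(ii) Suppose that $\delta/\epsilon\to v>0$, and put $J_v=rv^{2/r}$. Since $0\le p_\delta\le\delta\to0$, the variable

$$\log R_\delta=\sum\log\{1-p_\delta(x_i)\}+\lambda\int p_\delta g$$

has mean tending to $-J_v/2$ and variance tending to $J_v$. Its $j$th cumulant is $O(\delta^{j-2})$ for $j\ge3$. Therefore

$$R_\delta\to\exp(J_v^{1/2}Z-J_v/2)\quad\text{in distribution}. \tag{A.4}$$

Taking $v=1$ in (3.2) gives the stated limit for $T^*$. Theorem 1(ii) gives $E(T_L-T^*)^2=o(\epsilon^2)$, so $T_L$ has the same limit.

(iii) Put $W_L=(D-T_L)/(D\epsilon)$. We may pass to a subsequence along which $EW_L^2$ tends to its lower limit, and assume that this limit is finite. By tightness and asymptotic normality, a further subsequence of $W_L$ converges to $W\sim N(b,\sigma^2)$ for some $b$ and some $\sigma\ge0$.

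Fix $v>0$. Along a further subsequence, $(W_L,R_{v\epsilon})$ converges jointly to $(W,R)$, where $R$ has the law in (A.4). By (A.1), $R_{v\epsilon}$ has bounded fourth moments. Hence $E|W_LR_{v\epsilon}|^{4/3}$ is bounded, and (A.3) passes to the limit as $E(WR)\ge v$.

For given marginal laws, the expected product is largest when both variables are nondecreasing functions of one variable. Thus

$$v\le E\left\{(b+\sigma Z)\,e^{J_v^{1/2}Z-J_v/2}\right\}=b+\sigma J_v^{1/2}\le(b^2+\sigma^2)^{1/2}(1+J_v)^{1/2}.$$

Choose $v^2=(2a+1)^r$, so that $J_v=2a$. Then $b^2+\sigma^2\ge(2a+1)^{r-1}$, and Fatou's lemma gives the inequality in (iii).

For the stated $w$, the two terms in braces in (2.2) are asymptotic to

$$\left(\frac{\theta h^a}{2a+1}\right)^2=(1-r)(2a+1)^{r-1}\epsilon^2\qquad\text{and}\qquad\frac{(a+1)^2q}{a^2\lambda h}=r(2a+1)^{r-1}\epsilon^2 .$$

Their sum is $(2a+1)^{r-1}\epsilon^2$. The estimator is asymptotically normal because $\lambda h\to\infty$. ‖

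### Theorem 3

If $d>0$, $k>1$, $0\le p\le1/k$ and $2Ld\int p=k$, then $T(d,k,p)$ is conservative.

**Proof:**

Fix any $D$ and $g$, and put

$$y=2LD\int pg,\qquad z=k-y,\qquad V=\frac{k\,e^{k-1}}{k-1}\prod\{1-p(x_i)\}.$$

Then $dy/k\le D$ and $T(d,k,p)=(d/k)\{k-\min(V,k)\}$. It is enough to show that $E\min(V,k)\ge z$. This is clear if $z\le0$, so suppose that $\xi=z/k\in(0,1]$.

By (A.1),

$$EV=\frac{k}{k-1}e^{z-1},\qquad EV^2=(EV)^2\exp\left(2LD\int p^2g\right). \tag{A.5}$$

The last exponent is at most $y/k=1-\xi$. Applying $u\le e^{u-1}$ to $u=z-\xi=z(k-1)/k$ gives

$$EV\ge ze^\xi\ge z(1+\xi).$$

Hence $V_0=z(1+\xi)V/EV$ satisfies $V_0\le V$. Since $\min(u,k)\ge u-u^2/(4k)$ for all $u$,

$$E\min(V,k)\ge EV_0-\frac{EV_0^2}{4k}\ge z+z\xi\left\{1-\frac{(1+\xi)^2e^{1-\xi}}4\right\}\ge z .$$

The last step holds because $(1+\xi)^2e^{1-\xi}$ increases to 4 on $[0,1]$. ‖

### Theorem 4

The estimator $\hat D$ of Section 4 has the following properties.

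(i) It is nonnegative and conservative for every $L$.

(ii) For every $D>0$ and every detection function, $E|\hat D-D|\to0$ as $L\to\infty$.

(iii) For every $D>0$ and every nonincreasing detection function satisfying (4.3), $MSE(\hat D)/M(D,g)\to1$ as $L\to\infty$.

**Proof:**

Averaging over the assignment preserves the mean and cannot increase the expected absolute or squared error. In view of Theorem 1(ii), it suffices to prove each claim for $\tilde D$.

(i) Condition on the pilot and check samples. The main sample is independent of them, and each branch is a nonnegative conservative estimator computed from it. For branch (c) this follows from (4.2) and Theorem 3.

(ii) Condition on the pilot sample. All bounds in this part are uniform in that sample. Branch (a) is consistent by (2.2), so suppose that the fit is usable, and put

$$y=t_1D\int pg,\qquad \mu=\frac{dy}{k}=D\,\frac{\int pg}{\int p}.$$

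Since $\hat h\le1/\ell$, we have $\mu\to D$. The estimate in branch (b) equals $(d/k)\sum p(x_i)$. It has mean $\mu$ and variance at most $dD/k^2\le\ell De^{-6\kappa}$, so it is consistent.

The statistic $S$ has mean $y$ and variance at most $\ell y/k$. If $|y-k|>2\kappa$, Chebyshev's inequality bounds the probability of branch (c) by

$$\frac{4\ell y}{k(y-k)^2}\le\frac{\ell}{\kappa^2}+\frac{2\ell}{k\kappa}\to0 .$$

If $|y-k|\le2\kappa$, then $d/\mu=k/y\to1$, and (A.5) gives

$$E|T(d,k,p)-d|\le \frac{d\,EV}{k}\le2de^{-\kappa}\to0 .$$

Hence $\tilde D\to D$ in probability. Because $\tilde D\ge0$ and $E\tilde D\le D$, it follows that $E|\tilde D-D|\le2E(D-\tilde D)_+\to0$.

(iii) Constants may now depend on $D$ and $g$. Let $G$ be the event that

$$|Y(s)-EY(s)|\le\ell^2(t_0s)^{-1/2}$$

for all integer powers of two $s$ in $[1/t_0,4]$. A Poisson variable with mean $m$ deviates from $m$ by more than $x$ with probability at most $2\exp[-x^2/\{2(m+x)\}]$. Each of the $O(\ell)$ inequalities defining $G$ therefore fails with probability at most $2\exp[-\ell^4/\{2(D+\ell^2)\}]$. Thus $P(G^c)=o(t^{-1})$.

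In every branch the conditional second moment of $\tilde D$ is $O(\ell^2)$. Since $\epsilon^2$ is of exact order $t^{-r}$ with $r<1$, the event $G^c$ contributes $o(\epsilon^2)$ to the MSE. All remaining estimates are uniform on $G$.

We first examine the pilot fit. By (4.3), with $C=D\theta/(a+1)$,

$$EY(s)=D-Cs^a+O(s^{a+\gamma}),\qquad 0<s\le4 .$$

Put $s_0=(\tau^2/t_0)^{1/(2a+1)}$. For the values of $s$ in Step 1,

$$(t_0s)^{1/2}\Delta(s)=\tau\,(s/s_0)^{a+1/2}\{C(2^a-1)+O(s^\gamma)\}+O(\ell^2).$$

Because $\ell^2=o(\tau)$, $s_0\to0$ and $t_0s_0\to\infty$, the scale $\hat s$ exists for large $t$, and $\hat s/s_0$ is bounded away from zero and infinity.

Let $\zeta=\ell^2/\tau$. Then $\zeta\ell\to0$. Also $s_0^\gamma=o(\zeta)$, since $s_0$ is bounded by a negative power of $t$. Consequently

$$Y(s)=D-Cs^a+O(\zeta\hat s^a)\qquad\text{for }s=\hat s,\ 2\hat s,\ 4\hat s .$$

Substitution in Step 2 yields

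$$\hat a=a+O(\zeta),\qquad U=C\hat s^a\{1+O(\zeta)\},\qquad d=D+O(\zeta s_0^a),\qquad \hat\theta=\theta+O(\zeta\ell).$$

Here $\zeta s_0^a=O(\ell^3\tau^{-1/(2a+1)}\epsilon)=o(\epsilon)$. Since $(\hat a-a)\log t\to0$ and $t_1/t\to1$, we conclude from (3.3) and (4.2) that

$$d-D=o(\epsilon),\qquad \hat h/h_a\to1,\qquad k\epsilon\to1 . \tag{A.6}$$

In particular, the fit is usable for large $t$.

We next compute the risk given the pilot sample. The identity

$$\frac{\int_0^1u^a(1-u^a)\,du}{\int_0^1(1-u^a)\,du}=\frac1{2a+1}=1-r$$

shows that $D-\mu=D\epsilon\{1-r+o(1)\}$. Together with (A.6) and (4.2), this gives

$$z=k-y=\frac{k(d-\mu)}d\to1-r,\qquad t_1D\int p^2g\to\frac{(a+1)q}{a}=r . \tag{A.7}$$

By Chebyshev's inequality, branch (b) is now taken with probability $O(\ell/\kappa^2)=o(1)$. Its estimate is conditionally independent of $S$ and has conditional MSE at most $(D-\mu)^2+dD/k^2=O(\epsilon^2)$. This branch therefore contributes $o(\epsilon^2)$.

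For branch (c), (A.5) and (A.7) give $EV^2\to e^{-2r}e^{r}=e^{-r}$. Since

$$|T(d,k,p)-D|\le|d-D|+dV/k,$$

(A.6) shows that its conditional MSE is at most $D^2\epsilon^2\{e^{-r}+o(1)\}$.

Combining these contributions with Theorem 2(i) gives $\limsup MSE(\tilde D)/M(D,g)\le1$. By part (i) and Theorem 1(ii), the ratio is at least one for every $L$. ‖
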